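# Online Convex Optimization without Lipschitz Continuity: Minimax Regret and the Geometry of the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the losses take values in $[0,1]$ and nothing is assumed about their gradients. For every centrally symmetric convex body, we determine the minimax regret up to a factor that is polylogarithmic in the horizon $T$ and independent of the dimension. It is the largest expected length, in the Hilbert metric of the body, of a martingale that has $T$ units of time and whose steps take time inversely proportional to its distance from the boundary. A meta-algorithm that uses one subgradient per round attains this value. For bodies in $\mathbb R^d$ between concentric balls of radii $1$ and $\kappa\ge2$, we find the worst-case rate up to universal constants:
$$\min\{T,\ (\kappa T)^{2/3},\ \kappa^{1/2}d^{1/4}\sqrt T,\ \sqrt{dT}\}.$$
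Thus convex losses can force regret of order $T^{2/3}$ on a body where linear losses force only $\sqrt T$, even with full information. We also obtain the exact rates for stochastic optimization and for strongly convex losses, where logarithmic regret becomes impossible.

## 1 Introduction

Online convex optimization is a game of $T$ rounds in which an agent picks points of a convex body $\mathcal K$ and an adversary picks convex losses. Much of its theory rests on two facts. Convex losses are no harder than linear ones [1, 23], and the difficulty of linear losses is determined by the martingales of a normed space [19]. Both facts require a bound on the gradients.

In this paper we assume only that the losses take values in $[0,1]$. This assumption does not depend on coordinates, and it is the standard one in bandit convex optimization [6, 9, 11]. To our knowledge, the minimax regret under it was not known even with full information.

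Pedramfar and Aggarwal [15] organize online optimization as a network of meta-algorithms. Their reduction from linear to Lipschitz convex losses is lossless. Their reduction from Lipschitz to bounded losses (Theorem 4 there) shrinks the domain, and with gradient descent it gives regret $O(\sqrt\kappa\,T^{3/4})$ when $\mathcal K$ lies between balls of radii $1$ and $\kappa$. We determine how much of this loss is necessary. Table 1 summarizes the results.

**Table 1: Summary of the main results.** Rates in the last four rows are worst-case over the stated bodies.

| Setting | Earlier upper bound | This paper |
|---|---|---|
| Each symmetric body | | $H_T(\mathcal K)$, up to $O(\log^3T)$ |
| $\kappa$-round, any dimension, $T\ge\kappa^2$ | $O(\sqrt\kappa\,T^{3/4})$ via [15] | $\Theta((\kappa T)^{2/3})$ |
| $\kappa$-round, $\kappa\le\sqrt d$, $T\ge d^{3/2}/\kappa$ | $O(\sqrt{dT\log T})$ [8] | $\Theta(\kappa^{1/2}d^{1/4}\sqrt T)$ |
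| Any body in $\mathbb R^d$, $T\ge d$ | $O(\sqrt{dT\log T})$ [8] | $\Theta(\sqrt{dT})$ |
| Strongly convex, fixed $\kappa$ | $\widetilde O(T^{2/3})$ via [15] | $\Theta(\min\{\sqrt T,(dT)^{1/3}\})$ |

**(i)** Theorems 1 and 2 give the reduction. The agent contracts the action of a linear learner toward an interior point and leaves the comparator unchanged. Large subgradients can only push inward, so the contraction earns a reward proportional to their size. This reward pays for the instability they cause.

**(ii)** Theorem 3 is our main result. On every symmetric body, the minimax regret is given by a martingale length $H_T(\mathcal K)$, and the reduction attains it. The lower bound does not follow from duality alone, because the affine functions that measure a martingale may be very large at its endpoint and cannot be used as bounded losses.

**(iii)** Corollary 2 replaces the equivalence of linear and convex losses. If linear losses on a symmetric body have minimax regret $L_T$, then bounded convex losses have minimax regret $O(L_T^{2/3}T^{1/3})$. The exponents cannot be improved.

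**(iv)** Theorem 4 gives the worst-case rate in $T$, $d$ and $\kappa$ with no logarithmic factors. Its lower bound holds for independent samples. In particular, the dimension-free sample complexity of stochastic convex optimization with bounded losses is $\Theta(\kappa^2/\epsilon^3)$.

**(v)** Theorem 5 treats strongly convex losses. The familiar $\log T$ rate [10] becomes $T^{1/3}$ in fixed dimension and $\sqrt T$ in high dimension.

**Related works:** Shrinking the domain to control gradients goes back to [9]. Continuous exponential weights give regret $O(\sqrt{dT\log T})$ [8], and the method of [2] gives $O(\sqrt{\nu T\log T})$ with a $\nu$-self-concordant barrier. He and Zhang [11] recently removed the Lipschitz assumption from the $T^{3/4}$ bound for one-point bandit gradient descent, also by an additional contraction. Relative Lipschitz conditions [4, 22] bound the gradients in the geometry of a given regularizer. For a single function, radial methods achieve a $1/\epsilon^2$ rate without Lipschitz continuity [18].

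The cancellation in Theorem 1 is related to width arguments for multiplicative weights [5] and to first-order methods for portfolio selection [14, 20]. In particular, [20] improves a $T^{3/4}$ bound to $T^{2/3}$ on the simplex, with a polynomial dependence on $d$.

Our proofs adapt several known tools. Building a regularizer from an extremal martingale is an idea of [16, 19]. We use sequential shattering and chaining [7, 17] for partially defined classes [3], with covers similar to those of square-root entropy [12]. The barrier in Appendix D is a variant of the volumetric and weighted barriers of [13, 21].

## 2 Background and Notations

A *body* is a compact convex set $\mathcal K\subset\mathbb R^d$ with the origin in its interior. Its gauge is $\|\cdot\|_{\mathcal K}$. Its *asymmetry* is the least $s\ge1$ with $-\mathcal K\subseteq s\mathcal K$, and it is *symmetric* if $s=1$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The body is *$\kappa$-round* if $\mathbb B\subseteq\mathcal K\subseteq\kappa\mathbb B$.

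Let $\mathcal P$ be the set of affine functions that are nonnegative on $\mathcal K$, and let $\mathcal P_1\subset\mathcal P$ consist of those that are at most $1$ on $\mathcal K$. For $a\in\mathcal P$,
$$|\langle\nabla a,h\rangle|\le a(z)\ \text{ if } z\pm h\in\mathcal K,\qquad \|\nabla a\|\le a(0)\ \text{ if }\mathbb B\subseteq\mathcal K. \tag{1}$$

For $\Phi:\mathcal K\to\mathbb R$ and $z\pm h\in\mathcal K$, put
$$\operatorname{osc}\Phi=\sup\Phi-\inf\Phi,\qquad \Delta_\Phi(z,h)=\tfrac12\Phi(z+h)+\tfrac12\Phi(z-h)-\Phi(z).$$
A *regularizer* is a bounded, convex, lower semicontinuous function on $\mathcal K$. The letters $c,C$ denote positive universal constants that may change between lines.

## 3 Problem Setup

In round $t$ the agent plays $x_t\in\mathcal K$ and suffers $f_t(x_t)$, where $f_t:\mathcal K\to[0,1]$ is continuous and convex. The minimax regret is
$$R_T(\mathcal K)=\inf_{\text{agents}}\ \sup_{f_1,\dots,f_T}\ \mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)\Big].$$
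Here the agent may randomize and sees all of $f_t$ after round $t$, and the adversary is oblivious. We write $L_T(\mathcal K)$ for the same quantity with losses restricted to $\mathcal P_1$.

Our lower bounds hold in this model. Our upper bounds are attained by deterministic agents with *semi-bandit feedback*, which see only one subgradient of $f_t$ at $x_t$. They hold against *fully adaptive* adversaries, which choose $f_t$ after seeing $x_t$.

## 4 Linear to bounded convex

> **Meta-algorithm 1: Linear to bounded, $\mathtt{LTB}(\mathcal A)$**
>
> **Input:** an online linear optimization algorithm $\mathcal A$ on $\mathcal K$, and $\delta\in(0,1/2]$.
>
> For $t=1,\dots,T$:
> 1. Receive $z_t\in\mathcal K$ from $\mathcal A$ and play $x_t=(1-\delta)z_t$.
> 2. Observe a subgradient $g_t$ of $f_t$ at $x_t$.
> 3. Pass the loss $\langle g_t,\cdot\rangle$ to $\mathcal A$.

The subgradient exists because $x_t$ is an interior point. Define $a_t(y)=1-\langle g_t,y-x_t\rangle$.

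**Theorem 1.** *We have $a_t\in\mathcal P$, $a_t(z_t)\le2$ and $a_t(0)\le1/\delta$. For every $u_t\in\mathcal K$,*
$$f_t(x_t)-f_t(u_t)\le\langle g_t,x_t-u_t\rangle\le\langle g_t,z_t-u_t\rangle-\delta a_t(0)+2\delta.$$

The following definition describes the regularizers whose instability is covered by the negative term.

**Definition 1.** A regularizer $\Phi$ is *$\lambda$-admissible* if, whenever $z\pm h\in\mathcal K$, $a\in\mathcal P$ and $a(z)\le1$,
$$|\langle\nabla a,h\rangle|\le\Delta_\Phi(z,h)+\lambda(1+a(0)). \tag{2}$$
It is *balanced* if $\langle\nabla a,h\rangle^2\le(1+a(0))\Delta_\Phi(z,h)$ under the same conditions.

Let $\mathtt{FTRL}_\Phi$ choose $z_t$ as a minimizer of $8\Phi(z)+\sum_{i<t}\langle g_i,z\rangle$ over $\mathcal K$.

**Theorem 2.** *If $\Phi$ is $\lambda$-admissible, then $\mathtt{LTB}(\mathtt{FTRL}_\Phi)$ with $\delta=\min\{2\lambda,1/2\}$ has regret at most $8\operatorname{osc}\Phi+12\lambda T$. If $\Phi$ is balanced, then a multiple of $\Phi$ gives regret at most $10\sqrt{T\operatorname{osc}\Phi}$.*

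See Appendix A for both proofs.

## 5 Martingale length to minimax regret

**Definition 2.** A *walk* in $\mathcal K$ is a finite sequence of points $z_t=z_{t-1}+\varepsilon_th_t\in\mathcal K$, together with functions $b_t\in\mathcal P$ satisfying $b_t(z_{t-1})\le1$. The point $z_0$ is fixed, the $\varepsilon_t$ are independent uniform signs, and $h_t,b_t$ depend only on earlier signs.

Step $t$ has *length* $|\langle\nabla b_t,h_t\rangle|$ and *cost* $1+b_t(0)$, except that a step with $b_t=0$ is free. We let $H_T(\mathcal K)$ be the supremum of the expected total length over all walks with expected total cost at most $T$.

**Theorem 3.** *For every body $\mathcal K$ with asymmetry $s$ and every $T\ge2$,*
$$\frac{c\,H_T(\mathcal K)}{s\log^3T}\le R_T(\mathcal K)\le20\,H_T(\mathcal K).$$
*The upper bound is attained by $\mathtt{LTB}(\mathtt{FTRL}_\Phi)$ for some regularizer $\Phi$.*

See Appendix B for the proof.

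To state the result geometrically, define for an interior point $z$
$$|h|_z=\inf\{r>0: z\pm h/r\in\mathcal K\}=\max\{|\langle\nabla a,h\rangle|:a\in\mathcal P,\ a(z)\le1\}.$$
Up to a factor of two, this is the local norm of the Hilbert metric of $\mathcal K$. Define $\Lambda_T(\mathcal K)$ in the same way as $H_T(\mathcal K)$, but give each step that is not free the length $|h_t|_{z_{t-1}}$ and the cost $1/(1-\|z_{t-1}\|_{\mathcal K})$.

**Corollary 1.** *For every symmetric body and $T\ge2$,*
$$c\,\Lambda_T(\mathcal K)/\log^3T\le R_T(\mathcal K)\le C\Lambda_T(\mathcal K)\log T.$$

**Corollary 2.** *For every symmetric body,*
$$L_T(\mathcal K)\le R_T(\mathcal K)\le C\,L_T(\mathcal K)^{2/3}\,T^{1/3}.$$

See Appendix C for the proofs.

## 6 Roundness to exact rates

Define
$$Q(T,d,\kappa)=\min\{T,\ (\kappa T)^{2/3},\ \kappa^{1/2}d^{1/4}\sqrt T,\ \sqrt{dT}\}$$
and the symmetric $\kappa$-round body
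$$\mathcal K^*=\Big\{(y_0,\dots,y_{d-1})\in\kappa\mathbb B:\ |y_0|+\max_{i\ge1}|y_i|\le\sqrt2\Big\}.$$

**Theorem 4.** *Let $d\ge2$, $\kappa\ge2$ and $T\ge1$.*

1. *Every body in $\mathbb R^d$ has $R_T\le C\sqrt{dT}$, and every $\kappa$-round body has $R_T\le C\,Q(T,d,\kappa)$.*
2. *$R_T(\mathcal K^*)\ge c\,Q(T,d,\kappa)$.*
3. *For every estimator that sees $T$ independent losses and outputs a point of $\mathcal K^*$, there is a distribution of losses under which its expected excess risk is at least $c\,Q(T,d,\kappa)/T$.*

See Appendix D for the proof. Averaging the iterates turns part 1 into an excess risk bound. Hence, for $\epsilon$ below a universal constant, the worst-case sample complexity over $\kappa$-round bodies is
$$\Theta\big(\min\{\kappa^2/\epsilon^3,\ \kappa\sqrt d/\epsilon^2,\ d/\epsilon^2\}\big).$$

**Remark 1.** Take $\kappa=2$ and $d\ge T^{2/3}$. Then $L_T(\mathcal K^*)=\Theta(\sqrt T)$ and $R_T(\mathcal K^*)=\Theta(T^{2/3})$, so Corollary 2 is sharp. This body is within a factor of two of the Euclidean ball, where the regret is $O(\sqrt T)$ (Section 8). Unlike the linear rate, the convex rate can therefore change its exponent when the norm is replaced by an equivalent one.

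## 7 Convex to strongly convex

**Theorem 5.** *Fix $\kappa\ge2$ and $0<\mu\le1/(4\kappa^2)$, and require the losses $f_t:\mathcal K\to[0,1]$ to be $\mu$-strongly convex. For all $d\ge2$ and $T\ge1$, the worst-case minimax regret over $\kappa$-round bodies in $\mathbb R^d$ is*
$$\Theta\big(\min\{\sqrt T,\ (dT)^{1/3}\}\big),$$
*with constants depending only on $\kappa$ and $\mu$.*

See Appendix E for the proof.

## 8 Applications

**Online Gradient Descent:** Let $\mathcal K$ be $\kappa$-round, and let $\mathcal A$ be projected gradient descent with step size $2\delta^2$. On any interval, its linear regret against a comparator sequence of path-length at most $P_T$ is at most $(\kappa^2+\kappa P_T)/\delta^2+\delta^2\sum_t\|g_t\|^2$ [23]. By (1) and Theorem 1, $\delta^2\|g_t\|^2\le\delta a_t(0)$. So $\mathtt{LTB}(\mathcal A)$ has regret at most $(\kappa^2+\kappa P_T)/\delta^2+2\delta T$. Tuning $\delta$ for a known $P_T$ gives
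$$3(\kappa^2+\kappa P_T)^{1/3}T^{2/3}.$$
The optimal dimension-free rate thus needs one projection per round, and it extends to adaptive and dynamic regret.

**The Euclidean ball:** Put $w(z)=1-\|z\|^2$ and $\Phi(z)=2\|z\|^2-4\sqrt{w(z)}$. Every $a\in\mathcal P$ has the form $a(0)(1-\langle v,\cdot\rangle)$ with $\|v\|\le1$. If $w(z)=0$, then $z\pm h\in\mathbb B$ forces $h=0$. Otherwise Cauchy–Schwarz gives
$$\langle v,h\rangle^2\le\big(\|v-z\|^2+w\big)\Big(\|h\|^2+\frac{\langle z,h\rangle^2}{w}\Big)\le(1-\langle v,z\rangle)\,\Delta_\Phi(z,h).$$
The second inequality uses $\|v-z\|^2+w\le2(1-\langle v,z\rangle)$ and $\sqrt{w+r}+\sqrt{w-r}\le2\sqrt w-r^2/(4w^{3/2})$ with $r=2\langle z,h\rangle$. Hence $\Phi$ is balanced, and $R_T(\mathbb B)\le25\sqrt T$ in every dimension.

**Symmetric polytopes:** Let $\mathcal K$ be symmetric with vertices $v_1,\dots,v_N$. Let $\Phi(z)$ be the minimum of $4\sum_ip_i\log p_i$ over probability vectors with $\sum_ip_iv_i=z$. If $p\pm q$ are the minimizers for $z\pm h$, then $\Delta_\Phi(z,h)\ge2\sum_iq_i^2/p_i$. Symmetry gives $a(v_i)\le2a(0)$ for $a\in\mathcal P$, so
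$$\langle\nabla a,h\rangle^2\le\sum_i\frac{q_i^2}{p_i}\sum_ip_ia(v_i)^2\le a(0)\,a(z)\,\Delta_\Phi(z,h).$$
Thus $R_T(\mathcal K)\le20\sqrt{T\log N}$. In particular, the $\ell_1$ ball keeps the rate $O(\sqrt{T\log d})$ without any gradient bound.

## 9 Conclusions

Without a gradient bound, the regret of online convex optimization is governed by the geometry of the domain near its boundary. We characterized it on every symmetric body up to $O(\log^3T)$ and found the worst-case rates up to constants.

Two limitations remain. On an individual asymmetric body, Theorem 3 leaves an additional factor $s$. Also, its regularizer is defined by an extremal problem, and we do not claim that it can be computed efficiently.

## Appendix A: Proof of Theorems 1 and 2

*Proof of Theorem 1.* For $y\in\mathcal K$ we have $\langle g_t,y-x_t\rangle\le f_t(y)-f_t(x_t)\le1$, so $a_t\in\mathcal P$. The identity
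$$1=a_t(x_t)=(1-\delta)a_t(z_t)+\delta a_t(0)$$
gives $a_t(z_t)\le2$ and $a_t(0)\le1/\delta$. It also gives
$$\langle g_t,x_t-z_t\rangle=a_t(z_t)-1=\delta(a_t(z_t)-a_t(0))\le2\delta-\delta a_t(0).$$
Adding $\langle g_t,z_t-u_t\rangle$ and using convexity completes the proof. ∎

**Lemma 1.** *Let $\Phi$ be $\lambda$-admissible with $\lambda\le1/8$. Let $z$ minimize a convex function $G$ on $\mathcal K$ with $\Delta_G\ge8\Delta_\Phi$. If $a\in\mathcal P$, $a(z)\le2$ and $a(0)\le1/(2\lambda)$, then for all $w\in\mathcal K$,*
$$a(w)-a(z)\le G(w)-G(z)+8\lambda+2\lambda a(0).$$

*Proof.* Write $X=a(w)-a(z)$ and $e=8\lambda+2\lambda a(0)\le2$.

Suppose first that $a(w)\le6$. Put $m=(z+w)/2$ and $h=(w-z)/2$. Then $a(m)\le4$, so (2) applies to $a/4$ at $m$. Since $G(m)\ge G(z)$,
$$G(w)-G(z)\ge2\Delta_G(m,h)\ge16\Delta_\Phi(m,h)\ge2X-2e.$$
Averaging this with $G(w)-G(z)\ge0$ proves the claim in this case.

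If $a(w)=6$, then $X\ge4\ge2e$, and the same display gives $G(w)-G(z)\ge X$. If $a(w)>6$, apply this to the point of the segment $[z,w]$ at which $a=6$. Convexity of $G$ along the segment then gives $G(w)-G(z)\ge X$. ∎

*Proof of Theorem 2.* If $\lambda>1/8$, the bound exceeds $T$. Otherwise $\delta=2\lambda$. Let $G_t=8\Phi+\sum_{i<t}\langle g_i,\cdot\rangle$. Since $a_t(w)-a_t(z_t)=\langle g_t,z_t-w\rangle$, Lemma 1 gives
$$\min G_{t+1}\ge\min G_t+\langle g_t,z_t\rangle-8\lambda-2\lambda a_t(0). \tag{3}$$
Summing and using $\min G_{T+1}\le G_{T+1}(u)$, we get
$$\sum_t\langle g_t,z_t-u\rangle\le8\operatorname{osc}\Phi+8\lambda T+2\lambda\sum_ta_t(0).$$
Theorem 1 cancels the last sum and adds $4\lambda T$.

If $\Phi$ is balanced, then $\Phi/(4\lambda)$ is $\lambda$-admissible by the AM–GM inequality. Take $\lambda=\sqrt{\operatorname{osc}\Phi/(6T)}$. ∎

## Appendix B: Proof of Theorem 3

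By (1), every step has length at most $1$, so $H_T\le T$. Free steps with $h_t=0$ let us run a walk with any dyadic probability and stay idle otherwise. We call this *thinning*. It shows that $H_{kT}\le kH_T$ for real $k\ge1$, and the same holds for $\Lambda_T$.

**Upper bound.** Put $\lambda=H_T/T$. Let $\Psi(z)$ be the supremum, over walks started at $z$, of the expected length minus $\lambda$ times the expected cost. The empty walk shows $\Psi\ge0$. A walk of expected cost $T'$ has expected length at most $H_T\max\{1,T'/T\}$, so $\Psi\le H_T$.

Take one step from $z$ and continue with nearly optimal walks from $z\pm h$. A free first step shows that $\Phi=-\Psi$ is midpoint convex. A first step with $b_1=a$ shows that $\Phi$ satisfies (2).

A bounded midpoint convex function is convex on the interior of $\mathcal K$. Replace $\Phi(z)$ by $\lim_{\xi\downarrow0}\Phi((1-\xi)z)$, its lower semicontinuous convex extension. Inequality (2) is preserved: apply it to $(1-\xi)z$, $(1-\xi)h$ and $a/(1+\xi a(0))$, and let $\xi\downarrow0$. Theorem 2 now gives $R_T\le8H_T+12H_T$.

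**Lower bound.** We first show that trees on which the affine functions stay small give hard bounded losses. Small regret thus bounds the depth of these trees. This yields small covers, and chaining the covers bounds the length of every walk.

For $\rho\in(0,1]$ and $\alpha>0$, a *$(\rho,\alpha)$-tree* is a complete binary tree whose internal nodes carry pairs $(a,\tau)\in\mathcal P_1\times\mathbb R$ and whose leaves carry points of $\mathcal K$. If a leaf $u$ lies below the child $\varepsilon\in\{\pm1\}$ of a node $(a,\tau)$, we require
$$a(u)\le\rho,\qquad\varepsilon\,(a(u)-\tau)\ge\alpha/2.$$

**Lemma 2.** *There is a universal $c_0>0$ such that a $(\rho,\alpha)$-tree of depth $D\ge1$ forces expected regret at least $c_0\,\alpha\min\{T,\sqrt{DT/\rho}\}$ against one of its leaves.*

*Proof.* The bound is the same for all $D\ge T$, so we may assume $D\le T$. Use $D$ blocks of $k=\lfloor T/D\rfloor$ rounds, followed by zero losses. Put $p=\rho/(1+\rho)$. In a block at node $(a,\tau)$, draw each loss independently as
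$$f=\begin{cases}(1-a/\rho)_+&\text{with probability }p,\\ a&\text{with probability }1-p.\end{cases} \tag{4}$$
Both losses are convex with values in $[0,1]$. Every action has expected loss at least $p(1-a/\rho)+(1-p)a=p$.

Let $kp+Z$ be the number of losses of the first kind in the block. Move to the child $\operatorname{sign}Z$, breaking ties arbitrarily. The final leaf $u$ has $a(u)\le\rho$, so its loss in this block is
$$kp+Z-\frac{Za(u)}p\le kp+Z\Big(1-\frac\tau p\Big)-\frac{\alpha|Z|}{2p}.$$
The middle term has mean zero. The expected regret is therefore at least $D\alpha\,\mathbb E|Z|/(2p)$.

With $v=kp(1-p)$, we have $\mathbb EZ^2=v$ and $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v/\sqrt{1+3v}\ge c\min\{kp,\sqrt{kp}\}$, and the bound follows. The losses do not depend on the agent, so some fixed sequence attains it. ∎

An *expert* is a rule that outputs a number $v_i$ as a function of $a_1,\dots,a_i\in\mathcal P_1$, for $i\le n$.

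**Lemma 3.** *Suppose all $(\rho,\alpha)$-trees have depth at most $D$. Then there is a set of at most $(1+n(1+1/\alpha))^D$ experts with the following property. For all $a_1,\dots,a_n$ and $u\in\mathcal K$, some expert satisfies $0\le v_i\le a_i(u)$ for every $i$, and $a_i(u)-v_i\le2\alpha$ whenever $a_i(u)\le\rho$.*

*Proof.* For $V\subseteq\mathcal K$, let $\dim V$ be the largest depth of a $(\rho,\alpha)$-tree with leaves in $V$, and put $\dim\emptyset=-1$. Given $a$, let
$$V_\ell=\{u\in V:a(u)\le\rho,\ \lfloor a(u)/\alpha\rfloor=\ell\}.$$
Call $\ell$ *full* if $\dim V_\ell=\dim V\ge0$. Two full labels differ by at most one. Otherwise their trees could be joined below a root carrying $a$, giving a deeper tree in $V$.

An expert is specified by a list of at most $D$ times, each with a label. It starts with $V=\mathcal K$. At a listed time it outputs $\ell\alpha$ for the listed label and replaces $V$ by $V_\ell$. At any other time it outputs $\ell\alpha$ for the smallest full label, or $0$ if there is none.

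Given $u$, list successively the times at which $a_i(u)\le\rho$ and the label of $u$ is not full, together with that label. The point $u$ stays in $V$ and $\dim V$ drops at each listed time, so the list has at most $D$ entries. If $a_i(u)\le\rho$, this expert uses the label of $u$ or the one just below it. If $a_i(u)>\rho$, its output lies in $[0,\rho]$. ∎

Let $W(\rho,n)$ be the supremum of $\mathbb E\sum_{i\le n}\varepsilon_ia_i(u)$ over finite filtered probability spaces. Here $a_i\in\mathcal P_1$ is predictable, $\varepsilon_i$ is a uniform sign independent of the past, and $u$ is a random point of $\mathcal K$ with $\mathbb Ea_i(u)\le\rho$ for all $i$.

For $0\le j\le\log_2T$, put $\rho_j=2^{-j-1}$ and $n_j=\lceil T/2^j\rceil$. Note that $n_j\le\min\{T,4\rho_jT\}$.

**Lemma 4.** *We have $H_T\le4s\big(1+2\sum_jW(\rho_j,n_j)/\rho_j\big)$.*

*Proof.* Every $b\in\mathcal P$ satisfies $\max_{\mathcal K}b\le(1+s)b(0)$. Give a step that is not free the *weight* $1+\max_{\mathcal K}b_t$. Thinning a walk with a probability between $1/(4s)$ and $1/(2s)$ makes its expected total weight at most $T$. Steps of weight above $T$ then contribute at most $1$ to the expected length.

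Consider the steps of weight in $[2^j,2^{j+1})$. Their expected number is at most $n_j$. Put $a_t=\rho_jb_t\in\mathcal P_1$, and let $u$ be the endpoint of the walk. Changing the signs of both $h_t$ and $\varepsilon_t$ predictably, assume $\langle\nabla a_t,h_t\rangle\ge0$. Conditionally on the history before step $t$, the martingale property gives
$$\mathbb E_{t-1}a_t(u)\le\rho_j,\qquad\mathbb E_{t-1}[\varepsilon_ta_t(u)]=\rho_j\langle\nabla b_t,h_t\rangle.$$

Split these steps into consecutive groups of $n_j$, padding the last group with free steps. The expected number of groups is at most $2$. Conditionally on the history before its first step, each group has expected length at most $W(\rho_j,n_j)/\rho_j$. ∎

The lower bound in Theorem 3 follows from Lemma 4 and the next lemma, since $R_T\ge c_0$.

**Lemma 5.** *If $\bar\rho\le1$ and $n\le\min\{T,4\bar\rho T\}$, then $W(\bar\rho,n)\le C\bar\rho\,R_T\log^2T$.*

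*Proof.* Put $\eta=2R_T/(c_0T)$. Every body has a $(1,1)$-tree of depth one, so Lemma 2 gives $R_T\ge c_0\sqrt T$, and in particular $\eta\ge1/T$. If $\bar\rho\le\eta$, then $W\le n\bar\rho\le4\bar\rho\eta T$ and we are done. Assume from now on that $\eta<\bar\rho$.

*Covers.* For $\alpha\ge\eta$ we have $c_0\alpha T>R_T$. By Lemma 2, every $(\rho,\alpha)$-tree then has depth at most $\eta^2T\rho/\alpha^2$.

Fix $\theta\in(0,1]$. For each $\rho=2^{-l}$ with $0\le l\le\lceil\log_2T\rceil$, apply Lemma 3 with $\alpha=\max\{\theta\sqrt\rho,\eta\}$. The depth is at most $\eta^2T/\theta^2$. Choose one expert for each $\rho$ and take their pointwise maximum. The resulting family $\mathcal E_\theta$ satisfies
$$\log|\mathcal E_\theta|\le C\eta^2T\log^2T/\theta^2.$$
For every sequence $a_1,\dots,a_n$ and every $u$, some member has
$$0\le a_i(u)-v_i\le3\theta\sqrt{a_i(u)}+2\eta\quad\text{for all }i. \tag{5}$$
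Indeed, if $a_i(u)\le1/T$, then $v_i\ge0$ suffices. Otherwise use the level with $a_i(u)\le\rho<2a_i(u)$. For $\theta=1$ we instead take the single expert $v=0$, which also satisfies (5).

*Chaining.* Let $\theta_k=2^{-k}$, and let $k^*\le\log_2T$ be the largest index with $\theta_{k^*}\sqrt{\bar\rho}\ge\eta$. For each outcome choose $v^k\in\mathcal E_{\theta_k}$ satisfying (5). For $1\le k\le k^*$, put $e^k=v^k-v^{k-1}$. Then $|e_i^k|\le6\theta_k\sqrt{a_i(u)}+2\eta$, so
$$\mathbb E\sum_i(e_i^k)^2\le80\,n\bar\rho\,\theta_k^2.$$

The difference $e$ of any fixed pair of experts is predictable. Hence $\mathbb E\exp(\nu\sum_i\varepsilon_ie_i-\frac{\nu^2}2\sum_ie_i^2)\le1$ for all $\nu>0$. Summing over pairs and applying Jensen's inequality gives
$$\mathbb E\sum_i\varepsilon_ie_i^k\le\frac{\log(|\mathcal E_{\theta_k}||\mathcal E_{\theta_{k-1}}|)}\nu+40\,\nu\,n\bar\rho\,\theta_k^2.$$
Optimizing $\nu$ bounds the right side by $C\eta\sqrt{Tn\bar\rho}\,\log T\le C\bar\rho\,\eta T\log T$.

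By (5), the remainder satisfies $\mathbb E\sum_i|a_i(u)-v_i^{k^*}|\le8n\eta\le32\bar\rho\,\eta T$. Adding the $k^*$ links and the remainder proves the lemma. ∎

## Appendix C: Proof of Corollaries 1 and 2

*Proof of Corollary 1.* For $b\in\mathcal P$ we have $b(z)\ge(1-\|z\|_{\mathcal K})b(0)$. Choosing $b_t$ to attain $|h_t|_{z_{t-1}}$ therefore gives $\Lambda_T\le H_{2T}\le2H_T$.

Conversely, take a walk of expected cost at most $T$. Keep the steps with cost in $[2^j,2^{j+1})$, make the others free, and multiply all points by $1-\rho_j$. For a kept step, $b_t((1-\rho_j)z_{t-1})\le2$. Its length in the sense of $\Lambda$ is thus at least a quarter of its old length. Its new cost is at most $1/\rho_j$, which is at most twice its old cost.

Each $j\le\log_2T$ therefore contributes at most $4\Lambda_{2T}\le8\Lambda_T$. Steps of cost above $T$ contribute at most $1\le\Lambda_T$. Hence $H_T\le C\Lambda_T\log T$, and Theorem 3 applies. ∎

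*Proof of Corollary 2.* The first inequality is immediate. For the second, we claim that $W(\rho,n)\le C\sqrt{n/T}\,L_T$ for $n\le T$.

Given a process from the definition of $W$, play $n$ blocks of $k=\lfloor T/n\rfloor$ rounds. For block $i$, draw $k$ fresh uniform signs with sum $S_i$, and multiply them all by $\varepsilon_i\operatorname{sign}S_i$, where $\operatorname{sign}0=1$. The resulting signs $\xi$ are independent and uniform, and their sum is $\varepsilon_i|S_i|$.

Use the losses $\frac12-\xi(a_i-\frac12)\in\mathcal P_1$. The agent's expected loss is $\frac12$ in each of these rounds. Its expected regret against $u$ is thus $\mathbb E|S_1|\cdot\mathbb E\sum_i\varepsilon_ia_i(u)$. Since $\mathbb E|S_1|\ge c\sqrt k$, the claim follows.

Also $W(\rho,n)\le n\rho$. Theorem 3 and Lemma 4 give
$$R_T\le C+C\sum_j\min\{\rho_jT,\ L_T/\sqrt{\rho_j}\}\le C\,L_T^{2/3}T^{1/3}.$$
Here we summed two geometric series and used $L_T\ge c$, which follows from the claim and $W(1,1)\ge\frac12$. ∎

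## Appendix D: Proof of Theorem 4

**The dimension-free bound.** On a $\kappa$-round body, $\Phi(z)=\|z\|^2/(4\lambda^2)$ is $\lambda$-admissible. Indeed, (2) follows from (1) when $\lambda a(0)\ge1$. Otherwise
$$|\langle\nabla a,h\rangle|\le a(0)\|h\|\le\lambda^2a(0)^2+\frac{\|h\|^2}{4\lambda^2}\le\lambda a(0)+\Delta_\Phi(z,h).$$
Theorem 2 with $\lambda=(\kappa^2/T)^{1/3}$ gives $R_T\le14(\kappa T)^{2/3}$.

**A barrier.** For $\beta\ge0$ and interior $z$, define
$$J_\beta(z)=\max\Big\{\log\det\Big(\beta I+\sum_iw_i\frac{\nabla a_i\nabla a_i^\top}{a_i(z)^2}\Big)-\sum_iw_i\Big\},$$
where the maximum is over finite families of nonzero $a_i\in\mathcal P$ and weights $w_i\ge0$. The vectors $\nabla a/a(z)$ form a compact set containing the ball of radius $1/\operatorname{diam}\mathcal K$. Hence $J_\beta$ is finite and bounded below. The objective tends to $-\infty$ as $\sum_iw_i\to\infty$, so the maximum is attained by Carathéodory's theorem.

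**Lemma 6.** *The function $J_\beta$ is convex, and optimal weights satisfy $\sum_iw_i\le d$. For interior points $z\pm h$ and nonzero $a\in\mathcal P$,*
$$\Delta_{J_\beta}(z,h)+\beta\|h\|^2\ge\langle\nabla a,h\rangle^2/a(z)^2.$$

*Proof.* By Cauchy–Binet, $\det(\beta I+\sum_ie^{\tau_i}w_iv_iv_i^\top)$ is a polynomial in the $e^{\tau_i}$ with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing in $\tau$. Substituting $\tau_i=-2\log a_i(z)$ and taking the supremum proves convexity.

Fix an optimal family at $z$, with matrix $M$ and vectors $v_i=\nabla a_i/a_i(z)$. First-order optimality gives $v^\top M^{-1}v\le1$ for every $v=\nabla a/a(z)$, with equality for $v_i$ when $w_i>0$. Thus $\sum_iw_i=\operatorname{tr}(M^{-1}(M-\beta I))\le d$.

Evaluate the same family at $z\pm h$. This corresponds to $\tau_i=-2\log(1\pm\langle v_i,h\rangle)$, and the derivative in $\tau_i$ at zero is $w_i$. Convexity in $\tau$ gives
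$$\Delta_{J_\beta}(z,h)\ge-\sum_iw_i\log(1-\langle v_i,h\rangle^2)\ge h^\top Mh-\beta\|h\|^2.$$
Finally, $\langle v,h\rangle^2\le(v^\top M^{-1}v)(h^\top Mh)\le h^\top Mh$. ∎

To obtain a bounded regularizer, we average the barrier radially. For $\omega\in(0,1/2]$, put
$$B(z)=\int_0^\omega J_\beta((1-\rho)z)\,d\rho.$$
This function is convex, and it is lower semicontinuous by Fatou's lemma. If $a(z)\le1$ and $\rho\le1/a(0)$, then $a((1-\rho)z)\le2$. Integrating Lemma 6 yields
$$\Delta_B(z,h)+\beta\omega\|h\|^2\ge\tfrac1{16}\min\{\omega,1/a(0)\}\,\langle\nabla a,h\rangle^2. \tag{6}$$

**Arbitrary bodies.** Take $\beta=0$ and $\omega=1/2$. Translate $\mathcal K$ so that $J_0(0)\le\inf J_0+1$. Since $a((1-\rho)z)\ge\rho a(0)$ for $a\in\mathcal P$,
$$J_0(0)-1\le J_0((1-\rho)z)\le J_0(0)+2d\log(1/\rho).$$
Thus $\operatorname{osc}B\le3d$. By (6), $32B$ is balanced, and Theorem 2 gives $R_T\le C\sqrt{dT}$.

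**Round bodies.** Keep the origin at the center of the two balls. Take $\beta=\omega^{-2}$ and put $B_\omega=B-\omega d\log\beta$. By (1), $\|\nabla a\|/a((1-\rho)z)\le1/\rho$. Using $\sum_iw_i\le d$ and the AM–GM inequality for eigenvalues,
$$0\le B_\omega\le d\int_0^\infty\log(1+\omega^2/\rho^2)\,d\rho=\pi d\omega.$$
Moreover,
$$16\big(B_\omega+\|\cdot\|^2/\omega\big)\ \text{ is balanced.} \tag{7}$$
For $a(0)\ge1/\omega$ this follows from (6). For $a(0)<1/\omega$ it follows from $\langle\nabla a,h\rangle^2\le a(0)\|h\|^2/\omega$.

If $\kappa\le\sqrt d$, choose $\omega=\kappa/(2\sqrt d)$. The regularizer in (7) then has oscillation $O(\kappa\sqrt d)$, so $R_T\le C\kappa^{1/2}d^{1/4}\sqrt T$. If $\kappa>\sqrt d$, this bound follows from $R_T\le C\sqrt{dT}$. Since also $R_T\le T$, part 1 is proved.

**The regret lower bound.** On $\mathcal K^*$, the functions
$$a_i(y)=\frac{\sqrt2-y_0+y_i}{2\sqrt2},\qquad1\le i\le d-1,$$
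belong to $\mathcal P_1$. Let $\rho\le1$, $m\le d-1$ and $m\rho^2\le\kappa^2/4$. For $\sigma\in\{\pm1\}^m$, the point
$$u_\sigma=\sqrt2\,(1-\rho,\ \rho\sigma,\ 0,\dots,0)$$
lies in $\mathcal K^*$, and $a_i(u_\sigma)=\rho(1+\sigma_i)/2$ for $i\le m$. These points are the leaves of a $(\rho,\rho)$-tree of depth $m$. By Lemma 2, the regret against them is at least
$$c_0\min\{\rho T,\sqrt{m\rho T}\}. \tag{8}$$

With $m=\min\{d-1,\lfloor\kappa^2/(4\rho^2)\rfloor\}$, this is at least $c\min\{\rho T,\sqrt{d\rho T},\kappa\sqrt{T/\rho}\}$. Write $Q=Q(T,d,\kappa)$ and take $\rho=\max\{Q/T,\ Q^2/(dT)\}\le1$. The first two terms are then at least $Q$. So is the third, because $Q^3\le\kappa^2T^2$ and $Q^4\le\kappa^2dT^2$. This proves part 2.

**The statistical lower bound.** Keep these $m$ and $\rho$. Put $p=\rho/(1+\rho)$ and $\gamma=\min\{\frac12,\sqrt{m/(32\rho T)}\}$. Under the distribution indexed by $\sigma$, draw $i\le m$ uniformly, and then draw the loss (4) for $a_i$ with $p$ replaced by $p(1+\gamma\sigma_i)$.

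Given $i$, the mean loss is a function of $a_i(x)$. It has slope $-\gamma\sigma_i$ on $[0,\rho]$ and is increasing beyond $\rho$. Hence $u_\sigma$ minimizes all $m$ of these functions. Guess $\sigma_i$ from the estimator's output $x$ by the sign of $a_i(x)-\rho/2$. Each wrong guess contributes at least $\gamma\rho/(2m)$ to the excess risk.

Flipping one $\sigma_i$ changes the law of the $T$ samples by a Kullback–Leibler divergence of at most $16p\gamma^2T/m\le1/2$. By Pinsker's inequality, for uniform $\sigma$ each guess is wrong with probability at least $1/4$. For some $\sigma$, the expected excess risk is therefore at least $\gamma\rho/8\ge cQ/T$. ∎

## Appendix E: Proof of Theorem 5

**Lower bound.** Use the tree behind (8) with $m=\min\{d-1,\lfloor\sqrt T\rfloor\}$ and $\rho=c_1(mT)^{-1/3}$, where $c_1\le1$. Then $m\rho^2\le1$. Replace each loss $f$ by
$$\tfrac12f+\tfrac\mu2\|\cdot-x^0\|^2,\qquad x^0=\sqrt2\,(1-\rho,0,\dots,0).$$
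This function is $\mu$-strongly convex and takes values in $[0,1]$.

The added term is nonnegative at the agent's action and equals $\mu m\rho^2$ at every leaf. Since $m^2\le T$, both terms of the minimum in (8) are at least $c_1(mT)^{1/3}$. The regret is therefore at least $(c_0c_1/2-\mu c_1^2)(mT)^{1/3}$. A small constant $c_1$ gives the claim.

**Upper bound.** For $n=2^k$, define $\lambda_k$ and $\Phi_k$ as follows.

- If $n\le d^2$, put $\lambda_k=(64/\mu)\,n^{-1/2}$ and $\Phi_k=0$.
- If $n>d^2$, put $\lambda_k=(64/\mu)\,d^{1/3}n^{-2/3}$ and $\Phi_k=4B_\omega/\lambda_k$, where $\omega=(dn)^{-1/3}\le1/2$.

In both cases $\Phi_k+\frac{\mu n}{16}\|\cdot\|^2$ is $\lambda_k$-admissible. In the first case this follows from the quadratic regularizer of Appendix D. In the second it follows from (7) divided by $4\lambda_k$. In both cases we also have $\Phi_k\ge0$, $\lambda_k\le(64/\mu)n^{-1/2}$, and
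$$\sup\Phi_k+\lambda_kn=O\big(\min\{\sqrt n,(dn)^{1/3}\}\big). \tag{9}$$

Choose $k_0$, depending only on $\mu$, such that $\lambda_k\le1/8$ for $k\ge k_0$. Number the rounds starting from $t_0=2^{k_0}$. For $2^k\le t<2^{k+1}$, play $x_t=(1-2\lambda_k)z_t$, where $z_t$ minimizes
$$G_t(z)=\frac{\mu t_0}2\|z\|^2+\sum_{i=t_0}^{t-1}\Big(\langle g_i,z\rangle+\frac\mu2\|z-x_i\|^2\Big)+8\sum_{j=k_0}^k\Phi_j(z).$$

We have $\Delta_{G_t}(z,h)\ge8\Delta_{\Phi_k}(z,h)+\frac{\mu2^k}2\|h\|^2$, so Lemma 1 applies. Since $G_{t+1}\ge G_t+\langle g_t,\cdot\rangle$, inequality (3) holds with $\lambda=\lambda_k$. Strong convexity gives
$$f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle-\tfrac\mu2\|u-x_t\|^2.$$

Sum (3), evaluate the final objective at $u$, and apply the second inequality of Theorem 1 in each round with $\delta=2\lambda_k$. The terms $\frac\mu2\|u-x_t\|^2$ and the terms containing $a_t(0)$ cancel. The regret is at most
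$$\frac{\mu t_0\kappa^2}2+\sum_{k\ge k_0:\ 2^k\le T+t_0}\big(8\sup\Phi_k+12\lambda_k2^k\big).$$
By (9) and summation of the geometric series, this is $O(\min\{\sqrt T,(dT)^{1/3}\})$. ∎
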